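# Rotation invariance forces a distributional simplicity bias on near-isotropic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinetti, Ingrosso and Goldt conjectured that models trained by SGD use higher and higher moments of their inputs as training goes on. They tested this by training on "clones" that reproduce the low-order statistics of the data. We prove a version of the conjecture for every rotation-invariant learner. This class contains SGD on any network with a fully connected, Gaussian-initialised first layer, whatever its depth, width, activation, learning rate or number of epochs.

We assume that data and clone lie within Rényi divergence $A$ of a common isotropic law, which allows every classification task with Gaussian or spherical inputs. Suppose that, in large dimension $d$, their moments up to order $k<d$ agree given the class and the input norm. Then, up to a random rotation, their training sets of size $n$ can be coupled to differ in an expected fraction of at most
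$$e^{A/2}\,(1-e^{-C\alpha})^{(k+1)/2},\qquad \alpha=(An+k+1)/d,$$
of the samples. For bounded $A$ and $\log^2 d\le k<d$, an invariant learner therefore needs order $d\log k$ samples to tell data from clone, and this order is attained. The proof rests on a new moment inequality for the orthogonal group that holds beyond the range of hypercontractivity.

## 1 Introduction

Refinetti, Ingrosso and Goldt (2023) trained networks on CIFAR10 and on a hierarchy of approximations to it, and evaluated all of them on the real test set. The learning curves coincided at first, and better approximations stayed on the true curve for longer. They conjectured that this *distributional simplicity bias* (DSB) holds for any parametric model trained by SGD.

Their analysis expands the gradient flow of one neuron in powers of its weights. As they point out, such expansions soon fail when a network learns features. A proof for arbitrary networks cannot rely on them. Nor can it rely on the stability of training, since an arbitrary network may amplify a small change in one gradient into a different trajectory.

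We avoid the dynamics and compare the training sets directly. A network with an isotropic first layer has no preferred basis, so it must infer the orientation of the data from its samples. If each sample carries bounded information, some uncertainty about the orientation remains. We show that this uncertainty damps statistics of order $j$ exponentially in $j$, whatever the structure at lower orders.

> **Main result (informal).** Suppose that data and clone are within bounded Rényi divergence of a common isotropic law, and share their first $k<d$ moments given class and norm. Up to rotation, $O(d)$ samples from the clone are samples from the data with a fraction $O(e^{-ck})$ replaced. If $k\ge\log^2 d$, then with high probability no sample has to be replaced until the sample size reaches order $d\log k$.

For online SGD the number of samples is the training time, so higher-order clones come with longer guarantees, as DSB predicts.

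Section 2 gives a toy model in which a clone fails after $O(d\log k)$ samples. Section 3 proves the matching general guarantee. It also shows that, for near-isotropic data on the sphere and sample sizes proportional to $d$, only the one-dimensional marginals of a clone matter. Section 4 discusses the assumptions.

### 1.1 Further related work

**Distributional simplicity bias.** Belrose et al. (2024) gave further empirical evidence. Theory has treated particular learners on particular data models (Székely et al., 2024; Bardone and Goldt, 2024; Bardone et al., 2026; Ricci et al., 2026). Universality theorems compare two data distributions for a specified procedure, such as empirical risk minimisation (Montanari and Saeed, 2022; Dandi et al., 2023) or online SGD at fixed width (Gheissari and Jagannath, 2025). They allow data that we do not, whereas our coupling applies to all invariant learners at once.

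**The cost of symmetry.** Rotating a task at random to limit an invariant learner is an idea of Ng (2004), developed by Li et al. (2021) and Warmuth et al. (2024). Abbe and Boix-Adserà (2022) combine it with spherical harmonics to obtain lower bounds for noisy gradient descent. Barzilai and Shamir (2026) treat ordinary SGD on multi-index targets. These two works show that training makes no progress over long times. In our setting the learner may be learning a great deal from the lower orders, and we must show that it learns the same from data and clone.

**Analysis on the orthogonal group.** Hypercontractivity of matrix coefficients is known (Ellis et al., 2024; Latourelle-Vigeant and Misiakiewicz, 2026). The level inequalities of Ellis et al. apply to sets of measure at least $e^{-cd}$, for a small constant $c$. Here that corresponds to $An\le cd$. We need measure $e^{-\alpha d}$ for arbitrarily large $\alpha$, which Theorem 5(a) reaches by a different method.

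## 2 A toy model

**Notation.** A sample is $z=(x,y)$, with $x\in\mathbb R^d\setminus\{0\}$ and $y$ in a finite set. A matrix $R\in O(d)$ acts by $Rz=(Rx,y)$, and on functions by $(Rf)(z)=f(R^{-1}z)$. Random rotations are Haar distributed on $O(d)$. "The sphere" has radius $\sqrt d$. Unless stated otherwise, $c$, $C$ and $d_0$ are positive absolute constants.

**Learners.** A learner is a randomised map from a training sequence $S$ to predictors $(h^S_t)_{t\ge0}$. It is *invariant* if, for every $R$, the sequence $(h_t^{RS}\circ R)_t$ has the same law as $(h_t^S)_t$.

Consider any network $F(Wx;\theta)$ whose initial matrix $W_0$ has independent Gaussian or spherical isotropic rows, independent of $\theta_0$. Update $W$ by SGD, with any batches, step sizes, momentum and weight decay, and update $\theta$ by any gradient-based rule. This learner is invariant: the run on $RS$ from $W_0R^\top$ is the run on $S$ with $W_t$ replaced by $W_tR^\top$.

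**Clones.** A distribution $Q$ is a *clone of order $k$* of $P$ if both give the same law to $(|x|,y)$ and have the same conditional moments of $x$ up to order $k$ given $(|x|,y)$. For normalised inputs, this means equal class frequencies and equal class-wise moments.

**Data set.** Let $x$ be uniform on the sphere. For any $k+1$ integrable functions on an interval, there is a $\pm1$-valued function with at most $k+1$ sign changes that is orthogonal to all of them (Hobby and Rice, 1965). Hence there is such a function $\chi$ with
$$\mathbb E\,\chi(x_1)x_1^j=0,\qquad 0\le j\le k .$$
Under $P$ let $y=\chi(x_1)$, and under $Q$ let $y$ be a fair coin. The conditional expectation given $x_1$ of a polynomial of degree at most $k$ is again such a polynomial, so $Q$ is a clone of order $k$. Moment matching along a hidden direction is a standard device (Diakonikolas et al., 2017).

### 2.1 A clone of order $k$ can fail after $d\log k$ samples

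**Proposition 1.** *Let $k\ge2$, $d\ge3$ and $n\ge Cd\log k$. There is a sufficiently wide two-layer network, trained invariantly by one gradient step on $n$ samples, with the following behaviour. Trained on $P$, its test error on $P$ is at most $0.04$ with probability at least $0.9$. Trained on $Q$, its expected test error on $P$ is $1/2$.*

### 2.2 With help from other statistics, one neuron is almost as fast

That network is exponentially wide. However, statistics shared by data and clone can guide an efficient learner to the hidden direction, as in the staircase mechanism of Abbe et al. (2022) and Bardone and Goldt (2024).

**Proposition 2.** *Let $k\ge2$ and $d\ge3$. There are a four-class task and a clone of order $k$, both with standard Gaussian inputs, that a rotation-invariant test distinguishes with probability at least $0.9$ from $Cd\log^4k$ samples. The test runs one pass of mini-batch SGD on a single neuron and then evaluates one correlation.*

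Both propositions are proved in Appendix B. They show that no general guarantee can last for a time like $d^{k/2}$, even for efficient learners.

## 3 Learning increasingly complex distributions with any network

**Near-isotropic data.** Fix a probability law $\pi$ on samples that is invariant under $O(d)$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. We say that $P$ has *divergence at most $A$* if its density $p_P=dP/d\pi$ satisfies
$$\|p_P\|^2\le e^A .$$
Every task with isotropic inputs and $K$ classes qualifies with $A=\log K$, however complicated its labels: take for $\pi$ the same inputs with uniform random labels. The inputs may also have structure of their own. For example, the rectangular data set of Refinetti et al. has bounded density with respect to a standard Gaussian, so its divergence is bounded independently of $d$.

Under $\pi$, the direction $x/|x|$ is uniform and independent of $\xi=(|x|,y)$. Expanding in spherical harmonics for each $\xi$ gives an orthogonal decomposition $f=\sum_{j\ge0}f_j$ that commutes with rotations. Write $f_{\le k}=\sum_{j\le k}f_j$ and $f_{>k}=f-f_{\le k}$. Then $Q$ is a clone of order $k$ exactly when $(p_P-p_Q)_{\le k}=0$.

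**Comparing training sets.** Let $S\sim P^n$ and $\tilde S\sim Q^n$ be training sets, let $T\sim P^m$ be a test set, and let $R$ be a random rotation, all independent. Consider the couplings of the laws of
$$(RS,RT)\qquad\text{and}\qquad(R\tilde S,RT)$$
under which the two test sets are equal. Let $\varepsilon_{n,m}(P,Q)$ be the infimum, over these couplings, of the expected fraction of positions at which the training sets differ. At all other positions the samples are exactly equal.

### 3.1 A cloned training set is a real one with few samples replaced

**Theorem 3.** *Let $d\ge d_0$ and $0\le k<d$. Let $P$ and $Q$ have divergence at most $A$, and put $\alpha=(A(n+m)+k+1)/d$. Then*
$$\varepsilon_{n,m}(P,Q)\le \tfrac12\|(p_P-p_Q)_{\le k}\|+e^{A/2}\,(1-e^{-C\alpha})^{(k+1)/2}. \tag{1}$$
*The first term vanishes for a clone of order $k$. The bound also holds if the $m$ samples of $T$ are drawn independently from any distributions of divergence at most $A$.*

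For bounded $A$ and small $\alpha$, matching means leaves a fraction $O(\alpha)$ to be replaced. Matching covariances as well leaves $O(\alpha^{3/2})$, and each further order gains a factor $O(\sqrt\alpha)$. For large $\alpha$, the gain per order is smaller but still geometric.

The *learning record* of a learner is the array of its predictions on all test inputs at all times, together with the test labels. It determines every curve of test loss or accuracy.

**Corollary 4 (distributional simplicity bias).** *In the setting of Theorem 3, let $Q$ be a clone of order $k$. For every invariant learner, the laws of its learning records on $T$ when trained on $S$ and on $\tilde S$ are within total variation distance*
$$n\,e^{A/2}(1-e^{-C\alpha})^{(k+1)/2}.$$
*For fixed $A\ge1$ and large $d$, this is at most $\exp(-k^{3/4})$ whenever*
$$\log^2d\le k<d\qquad\text{and}\qquad n+m\le \frac{c}{A}\,d\log k .$$

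*Proof.* Rotating the training and test sets together leaves the law of the record unchanged. The probability that coupled training sets differ is at most the expected number of differing positions, so the distance is at most $n\varepsilon_{n,m}$.

With $c=1/(8C)$ we have $e^{-C\alpha}\ge e^{-C}k^{-1/8}$. The bound is then at most $ne^{A/2}\exp(-e^{-C}k^{7/8}/2)$. Finally, $\log n\le2\log d\le2\sqrt k$. ∎

By Proposition 1, the order $d\log k$ cannot be improved.

### 3.2 Pre-training only advances the clock

By the last sentence of Theorem 3, $T$ may include a pre-training set from any other distribution of divergence at most $A$. Corollary 4 therefore holds for a network that is initialised isotropically, pre-trained on $n_0$ such samples, and then fine-tuned. One only replaces $m$ by $m+n_0$. This agrees with the observation of Refinetti et al. that a pre-trained network passes through the same stages sooner.

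### 3.3 An uncertain orientation damps high-order statistics

Let $\mathcal H_j^d$ be the space of spherical harmonics of degree $j$ in dimension $d$. Define
$$\kappa_J(q)=\sup\Big\{\big(\mathbb E_R|\langle u,Rv\rangle|^q\big)^{1/q}:\ j\ge J,\ u,v\in\mathcal H_j^d\text{ real unit vectors}\Big\}.$$

**Theorem 5.** *There are absolute constants $C_1\ge2$ and $c_1>0$ such that, for $d\ge d_0$, integers $1\le J\le d$ and real $q\ge2$,*
$$\text{(a)}\quad\kappa_J(q)\le\Big(\frac{C_1d}{qJ}\Big)^{c_1d/q},\qquad\qquad \text{(b)}\quad\kappa_J(q)\le\Big(\frac{C_1qJ}{d}\Big)^{J/2}.$$

Part (b) is of hypercontractive type and says nothing once $qJ\ge d/C_1$. Part (a) is the main new estimate. Both are proved in Appendix A.

**Lemma 6.** *Let $Y=(Rz_1,\dots,Rz_{n'})$, where the $z_l$ are independent with laws of divergence at most $A$, and $R$ is an independent random rotation. For real $f\in L^2(\pi)$ and $q\ge2$,*
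$$\mathbb E\,\big\|\mathbb E[Rf\mid Y]\big\|\le e^{An'/q}\sup_{\|h\|\le1}\big(\mathbb E_R|\langle h,Rf\rangle|^q\big)^{1/q}. \tag{2}$$
*If moreover $d\ge d_0$, $k<d$, $f_{\le k}=0$ and $\alpha\ge(An'+k+1)/d$, then*
$$\mathbb E\,\big\|\mathbb E[Rf\mid Y]\big\|\le(1-e^{-C\alpha})^{(k+1)/2}\,\|f\|. \tag{3}$$

*Proof.* Let $h_Y$ be the unit vector along $\mathbb E[Rf\mid Y]$, or zero if that vanishes. The left side of (2) equals $\mathbb E X$, where $X=\langle h_Y,Rf\rangle$.

Let $\mathbb E_0$ refer to the law under which $Y\sim\pi^{n'}$ is independent of $R$. The true law of $(R,Y)$ has density $\mathcal L=\prod_lp_l(R^{-1}Y_l)$ with respect to it, where $p_l$ is the density of $z_l$. Since $\pi$ is invariant, $\mathbb E_0\mathcal L^2\le e^{An'}$. Hence
$$\mathbb EX\le\big(\mathbb E_0\,\mathcal L|X|^{q/2}\big)^{2/q}\le e^{An'/q}\big(\mathbb E_0|X|^q\big)^{1/q}.$$
Under $\mathbb E_0$ the function $h_Y$ is independent of $R$, which gives (2).

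For (3), put $J=k+1$ and write
$$\langle h,Rf\rangle=\mathbb E_\xi\sum_{j\ge J}\langle h_j(\cdot,\xi),Rf_j(\cdot,\xi)\rangle .$$
By Minkowski's inequality and Cauchy–Schwarz, the supremum in (2) is at most $\kappa_J(q)\|f\|$. It remains to bound $e^{\alpha d/q}\kappa_J(q)$ for a suitable $q$.

If $\alpha\le1/(4eC_1)$, take $q=2\alpha d/J\ge2$. Part (b) gives the bound
$$(2eC_1\alpha)^{J/2}\le(1-e^{-4eC_1\alpha})^{J/2}.$$
Otherwise take $q=Md/J$ with $M=C_1e^{(\alpha+1)/c_1}$. Part (a) gives the bound
$$e^{-d/q}=e^{-J/M}\le(1-1/M)^{J/2},$$
and $M\le e^{C\alpha}$ in this range of $\alpha$. ∎

*Proof of Theorem 3.* We exchange one sample at a time, as in Lindeberg's method. Let $\mu_i$ be the law of the randomly rotated training and test sets when the first $i$ training samples come from $Q$ and the others from $P$.

The collection $Y$ of all samples except the $i$th has the same law under $\mu_{i-1}$ and $\mu_i$. Given $Y$, the $i$th sample has density $\mathbb E[Rp_P\mid Y]$ under $\mu_{i-1}$ and $\mathbb E[Rp_Q\mid Y]$ under $\mu_i$. Keep $Y$ fixed and couple these two densities maximally. With $f=p_P-p_Q$, the $i$th sample changes with probability
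$$\tfrac12\,\mathbb E\big\|\mathbb E[Rf\mid Y]\big\|_{L^1(\pi)}\le\tfrac12\,\mathbb E\big\|\mathbb E[Rf\mid Y]\big\|. \tag{4}$$
Split $f=f_{\le k}+f_{>k}$. Averaging over rotations does not increase the norm of the first part. To the second apply (3), using $\|f\|\le2e^{A/2}$. This bounds (4) by the right side of (1).

Now glue the $n$ couplings into a chain from $\mu_0$ to $\mu_n$. The $i$th training sample can change only at step $i$, and the test set never changes. ∎

### 3.4 At linear sample sizes only one-dimensional marginals matter

Refinetti et al. suggested that training may depend on only a low-rank part of each cumulant. In our setting this has an exact form. Define
$$\Delta(P,Q)=\sup_{|v|=1,\ t,\ y_0}\big|P(v\cdot x>t,\,y=y_0)-Q(v\cdot x>t,\,y=y_0)\big|,$$
the largest discrepancy visible to a single threshold neuron.

**Theorem 7.** *Fix $A$ and the label set, and let $\pi$ be uniform on the sphere and on the labels. Let $P_d$ and $Q_d$ have divergence at most $A$. As $d\to\infty$, the following are equivalent:*

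1. *$\Delta(P_d,Q_d)\to0$.*
2. *For every fixed $a>0$, $\varepsilon_{n,n}(P_d,Q_d)\to0$ with $n=\lceil ad\rceil$.*

An arbitrary learner may react to a single replaced sample, which is why Corollary 4 needs $k$ to grow with $d$ at these sample sizes. For smooth networks trained for boundedly many large-batch steps, a small fraction of replacements is harmless.

**Proposition 8.** *Take $\pi$ as in Theorem 7, $P$ and $Q$ of divergence at most $A$, and $n\ge d$. Let the loss $\ell(Wx,\theta,y)\in[0,1]$ have a gradient in $(Wx,\theta)$ that is bounded by $L$ and $L$-Lipschitz. From an isotropic initialisation, run at most $L$ steps of plain SGD, with step size at most $L$ and data-independent batches of size at least $n/L$. Then the expected test losses on $P$ after training on $P$ and on $Q$ differ by at most*
$$C(L,A)\sqrt{\varepsilon_{n,n}(P,Q)}+3e^{-n}.$$

Both results are proved in Appendix C.

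## 4 Discussion

**Functions of increasing complexity.** Refinetti et al. note that DSB and the bias towards simple functions do not directly imply each other. Here both follow from (3). Take isotropic inputs and labels $\pm1$, and let $f(x)=\mathbb E[y\mid x]$. For any invariant learner with $|h^S|\le1$, and for $d\ge d_0$ and $k<d$,
$$\big|\mathbb E\langle h^S,f_{>k}\rangle\big|=\big|\mathbb E\big\langle h^{RS},\mathbb E[Rf_{>k}\mid RS]\big\rangle\big|\le(1-e^{-C\alpha})^{(k+1)/2},$$
where $\alpha=(n\log2+k+1)/d$.

**Neither main assumption can be dropped.** Without invariance, a model with the feature $\chi(x_1)$ built in separates the toy data from its clone using $O(1)$ samples, for every $k$. Without bounded divergence, mix both toy distributions with weight $1/2$ with a point mass at $(\sqrt d\,e_1,+1)$. They remain clones of order $k$. But a repeated sample now reveals $e_1$ to an invariant learner, and again $O(1)$ samples suffice.

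**What is not covered.** Convolutional first layers, uniform initialisation and Adam applied to the first layer are not rotation invariant. For strongly anisotropic inputs, $A$ grows with $d$ and the bounds become weak. Our results therefore do not account for the CIFAR10 experiments themselves. They also limit only how early a statistic can be used; a given network may use it much later, or never.

## 5 Concluding perspectives

On near-isotropic data, a distributional simplicity bias follows from rotation invariance and the limited information in each sample. For bounded divergence and $\log^2d\le k<d$, a clone of order $k$ is guaranteed to last for order $d\log k$ samples, and in the worst case no longer. A natural next step is to extend Theorem 5 to all irreducible representations of $O(d)$, as needed for models that share one embedding across several patches.

## References

- Abbe, E., Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.
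- Abbe, E., Boix-Adserà, E., Misiakiewicz, T. (2022). The merged-staircase property. *COLT*.
- Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* 7.
- Bardone, L., Goldt, S. (2024). Sliding down the stairs. *ICML*.
- Bardone, L., Merger, C., Goldt, S. (2026). A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901.
- Barzilai, D., Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Belrose, N., et al. (2024). Neural networks learn statistics of increasing complexity. *ICML*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- Dandi, Y., et al. (2023). Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.
- Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
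- Ellis, D., Kindler, G., Lifshitz, N., Minzer, D. (2024). Product mixing in compact Lie groups. arXiv:2401.15456.
- Gheissari, R., Jagannath, A. (2025). Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
- Hobby, C., Rice, J. (1965). A moment problem in $L_1$ approximation. *Proc. AMS* 16.
- Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34.
- Latourelle-Vigeant, H., Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- Li, Z., Zhang, Y., Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*.
- Montanari, A., Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Ng, A. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
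- Refinetti, M., Ingrosso, A., Goldt, S. (2023). Neural networks trained with SGD learn distributions of increasing complexity. *ICML*; arXiv:2211.11567.
- Ricci, F., Merger, C., Goldt, S. (2026). A Fourier perspective on the learning dynamics of neural networks. arXiv:2605.16913.
- Rogozin, B. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Székely, E., Bardone, L., Gerace, F., Goldt, S. (2024). Learning from higher-order correlations, efficiently. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vilenkin, N. (1968). *Special Functions and the Theory of Group Representations*. AMS.
- Warmuth, M., Kotłowski, W., Jones, M., Amid, E. (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

## Appendix A. Details on the moment inequality

The $q$th moment of a matrix coefficient is controlled by the rotation-invariant part of a $q$-fold tensor product. Invariance under the rotations of one plane forces $q$ independent integer frequencies to sum to zero. For a well-chosen plane, this has probability $O(\sqrt{d/(qJ)})$. We gain this factor, pass to the orthogonal complement, and repeat $cd$ times.

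### A.1 Spherical harmonics in high dimensions

We use the following standard facts (Vilenkin, 1968, Chapter IX), with complex coefficients. For $N\ge3$, the space $\mathcal H_j^N$ is an irreducible representation of $SO(N)$. As a representation of $O(N)$, it is isometric to the space of traceless symmetric tensors in $(\mathbb C^N)^{\otimes j}$. Its dimension is
$$h_j^N=\frac{2j+N-2}{N-2}\binom{j+N-3}{j}=\sum_{i\le j}h_i^{N-1},\qquad\text{so}\qquad \frac{h^N_{j-1}}{h^N_j}\le\frac{j}{N-2}. \tag{5}$$
Let $N\ge5$, and let $E\subset\mathbb R^N$ be an oriented plane. Under $SO(E)\times SO(E^\perp)$ there is an orthogonal decomposition
$$\mathcal H_j^N=\bigoplus_{\tau,i}V_{\tau,i},\qquad 0\le i\le j,\quad|\tau|\le j-i,\quad\tau\equiv j-i\pmod 2 .$$
The rotation of $E$ by an angle $\phi$ acts on $V_{\tau,i}$ as the scalar $e^{\mathrm i\tau\phi}$, and $V_{\tau,i}\cong\mathcal H_i^{N-2}$ under $SO(E^\perp)$.

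For a unit vector $u\in\mathcal H_j^N$, the squared norms of its components define a probability law $\nu_{u,E}$ for the pair $(\tau,i)$. If $E$ is uniformly random, Schur's lemma gives
$$\mathbb E_E\,\nu_{u,E}(\tau,i)=h_i^{N-2}/h_j^N. \tag{6}$$
The components with $\tau=0$ have total dimension $\binom{j+N-3}{j}$, the number of monomials of degree $j$ in $N-2$ variables. Therefore
$$\mathbb E_E\,\nu_{u,E}(\tau\ne0)=\frac{2j}{2j+N-2}. \tag{7}$$

### A.2 In a random plane the frequency is uncertain

Let $D_u(E)=1-\sum_t\nu_{u,E}(\tau=t)^2$.

**Lemma 9.** *For every unit vector $u\in\mathcal H_j^N$ with $N\ge5$,*
$$\mathbb E_ED_u\ge\frac49\cdot\frac{2j}{2j+N-2}\qquad\text{and}\qquad(\mathbb E_ED_u^2)^{1/2}\le9\,\mathbb E_ED_u .$$

*Proof.* Fix a three-dimensional subspace $F$, and let $E$ be a uniform plane in $F$. Let $m_l$ be the squared norm of the component of $u$ of spin $l$ under $SO(F)$. Let $b$ be the squared norm of the $SO(F)$-fixed part of $u\otimes\bar u$. Schur orthogonality gives
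$$b=\mathbb E_{g\in SO(F)}|\langle u,gu\rangle|^2\le\sum_l\frac{m_l^2}{2l+1}\le m_0+\frac{1-m_0}{3}.$$

The quantity $1-D_u(E)$ is the squared norm of the $SO(E)$-fixed part of $u\otimes\bar u$. Averaged over $E\subset F$, the projection onto $SO(E)$-fixed vectors acts on spin $l$ as the scalar $1/(2l+1)$. So the average of $1-D_u$ is at most $b+(1-b)/3$, and
$$\mathbb E_{E\subset F}D_u\ge\tfrac23(1-b)\ge\tfrac49(1-m_0).$$
Vectors of spin zero have $\tau=0$, so $1-m_0\ge\nu_{u,E}(\tau\neq0)$ for each $E\subset F$. Averaging over $F$ and using (7) proves the first claim.

For the second claim, let $j\ge1$, view $u$ as a symmetric tensor, and let $\Pi_E$ be the projection onto $E$. Tensors over $E^\perp$ have frequency zero, so
$$D_u(E)\le2\,\nu_{u,E}(\tau\ne0)\le2\big(1-\langle u,(I-\Pi_E)^{\otimes j}u\rangle\big)\le2j\,\langle u,(\Pi_E\otimes I^{\otimes(j-1)})u\rangle .$$
The last inner product is a convex combination of terms $|\Pi_Ee|^2$, with real unit vectors $e$ and weights that do not depend on $E$. Since $\mathbb E_E|\Pi_Ee|^4=8/(N(N+2))$,
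$$(\mathbb E_ED_u^2)^{1/2}\le\min\Big(1,\frac{6j}{N}\Big)\le4\cdot\frac{2j}{2j+N}\le9\,\mathbb E_ED_u .$$
For $j=0$ we have $D_u=0$. ∎

### A.3 Removing a plane costs little degree

**Lemma 10.** *Let $1\le J\le d/8$ and $N\ge d/2+3$. For a unit vector $u\in\mathcal H_j^N$, put*
$$B_u(E)=\mathbb E_{\nu_{u,E}}\,2^{\min(j,J)-\min(i,J)}-1 .$$
*Then $B_u\ge0$ and $\mathbb E_EB_u\le10J/d$.*

*Proof.* Non-negativity follows from $i\le j$. By (6), the averaged law of $i$ is $(j-i+1)h_i^{N-2}/h_j^N$. This is the law after two steps of a Markov chain. The first step moves from $j$ to $j'\le j$ with probability $h^{N-1}_{j'}/h_j^N$. The second does the same with $N-1$ in place of $N$.

Let $X=\min(j,J)-\min(j',J)$ and $\beta=2J/d\le1/4$. By (5), for $1\le t\le\min(j,J)$,
$$\Pr(X\ge t)=\frac{h^N_{\min(j,J)-t}}{h_j^N}\le\Big(\frac{J}{N-2}\Big)^t\le\beta^t .$$
Thus $\mathbb E2^X\le1+\sum_{t\ge1}2^{t-1}\beta^t\le1+2\beta$. The same bound holds conditionally for the second step, because $J/(N-3)\le\beta$. Finally, $(1+2\beta)^2\le1+5\beta$. ∎

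### A.4 A product of many harmonics has almost no invariant part

For unit vectors $u_a\in\mathcal H_{j_a}^N$, let $I_N(u_1,\dots,u_q)$ be the squared norm of the $SO(N)$-fixed part of $u_1\otimes\dots\otimes u_q$.

**Lemma 11.** *Let $d\ge d_0$, $1\le J\le d/8$ and $M=qJ/d$. If $j_a\ge J$ for all $a$, then*
$$I_d(u_1,\dots,u_q)\le(C/M)^{cd}.$$

*Proof.* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). For independent integer-valued variables $\tau_a$, it states that
$$\Pr\Big(\sum_a\tau_a=0\Big)\le C\Big(\sum_a\big(1-\max_t\Pr(\tau_a=t)\big)\Big)^{-1/2}.$$

*Step 1: one plane.* Let $d/2+3\le N\le d$, allow arbitrary degrees $j_a\ge0$, and fix a plane $E$. Draw $(\tau_a,i_a)\sim\nu_{u_a,E}$ independently. Let $u'_a\in\mathcal H_{i_a}^{N-2}$ be the corresponding normalised component of $u_a$.

A vector fixed by $SO(N)$ is fixed by $SO(E)\times SO(E^\perp)$. The spaces $\bigotimes_aV_{\tau_a,i_a}$ are mutually orthogonal and invariant under this subgroup. Therefore
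$$I_N(u_1,\dots,u_q)\le\mathbb E\Big[\mathbf 1\Big\{\sum_a\tau_a=0\Big\}\,I_{N-2}(u'_1,\dots,u'_q)\Big]. \tag{8}$$

*Step 2: choosing the plane.* Put $\Lambda=\sum_a\min(j_a,J)$ and $\Lambda'=\sum_a\min(i_a,J)$. Suppose that $\Lambda\ge qJ/2$. Let $D=\sum_aD_{u_a}$ and $B=\sum_aB_{u_a}$.

Since $2j/(2j+N-2)\ge\min(j,J)/d$, Lemma 9 gives $\mathbb E_ED\ge2M/9$. With Minkowski's inequality it also gives $(\mathbb E_ED^2)^{1/2}\le9\,\mathbb E_ED$. The Paley–Zygmund inequality then yields
$$\Pr_E(D\ge M/9)\ge1/324 .$$
By Lemma 10 and Markov's inequality, $\Pr_E(B>4000M)\le1/400$. So some plane has both $D\ge M/9$ and $B\le4000M$.

For this plane, use $D_{u_a}\le2(1-\max_t\Pr(\tau_a=t))$ and independence to obtain
$$\Pr\Big(\sum_a\tau_a=0\Big)\le\gamma:=\frac{C_0}{\sqrt M},\qquad \mathbb E\,2^{\Lambda-\Lambda'}=\prod_a(1+B_{u_a})\le e^{4000M}, \tag{9}$$
where $C_0\ge1$ is absolute.

*Step 3: induction.* Let $r_0=\lfloor d/40000\rfloor$. We claim that for $0\le r\le r_0$, for $N=d-2(r_0-r)$, and for all degrees and unit vectors,
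$$I_N(u_1,\dots,u_q)\le\gamma^r+2^{\,qJ/2-\Lambda}\,e^{4000Mr}. \tag{10}$$
If $r=0$ or $\Lambda<qJ/2$, the right side is at least one. Otherwise choose the plane from Step 2 and insert the claim for $r-1$ into (8). This gives
$$I_N\le\gamma^{r-1}\Pr\Big(\sum_a\tau_a=0\Big)+2^{\,qJ/2-\Lambda}\,e^{4000M(r-1)}\,\mathbb E\,2^{\Lambda-\Lambda'},$$
and (9) proves (10).

Now take $r=r_0$ and $\Lambda=qJ=Md$. Then
$$I_d\le\gamma^{r_0}+2^{-Md/2}e^{Md/10}\le\gamma^{r_0}+e^{-Md/5}.$$
For $d\ge160000$ and $M\ge2C_0^2$, this is at most $(2C_0^2/M)^{d/160000}$. For smaller $M$ that bound exceeds one, so it holds trivially. ∎

*Proof of Theorem 5(a).* First let $q$ be even and $J\le d/8$. The operator $\mathbb E_RR^{\otimes q}$ is the projection onto the $O(d)$-fixed vectors, which are also $SO(d)$-fixed. Hence
$$\mathbb E_R\langle u,Rv\rangle^q\le I_d(u,\dots,u)^{1/2}\,I_d(v,\dots,v)^{1/2}\le\Big(\frac{Cd}{qJ}\Big)^{cd}.$$
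In general, replace $J$ by $\lceil J/16\rceil\le d/8$, and round $q$ up to an even integer, which is at most $2q$. Neither change decreases $\kappa_J(q)$. Since $\kappa_J(q)\le1$, we obtain $\kappa_J(q)\le(16Cd/(qJ))^{cd/(2q)}$. ∎

### A.5 Comparison with a Gaussian matrix

Let $G$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries. In the polar decomposition $G=R|G|$, the factor $R$ is Haar distributed and independent of $|G|$. Comparisons through such a coupling are classical; Ellis et al. (2024) use the Gram–Schmidt version.

By Schur's lemma, the compression of $\mathbb E|G|^{\otimes j}$ to $\mathcal H_j^d$ is a scalar $b_j$. Evaluate it on $\zeta^{\otimes j}$, where $\zeta=(e_1+\mathrm ie_2)/\sqrt2$:
$$b_j=\mathbb E(\zeta^*|G|\zeta)^j\ge(\mathbb E\operatorname{tr}|G|/d)^j\ge2^{-j}.$$
The last step is Hölder's inequality, using $\mathbb E\operatorname{tr}|G|^2=d$ and $\mathbb E\operatorname{tr}|G|^4\le3d$.

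For real traceless symmetric tensors $u,v$ we thus have $\mathbb E[\langle u,G^{\otimes j}v\rangle\mid R]=b_j\langle u,Rv\rangle$. Jensen's inequality gives
$$\|\langle u,Rv\rangle\|_{L^q}\le2^j\,\|\langle u,G^{\otimes j}v\rangle\|_{L^q}. \tag{11}$$

*Proof of Theorem 5(b).* Because $u$ is traceless, $\langle u,G^{\otimes j}v\rangle$ is a harmonic polynomial in the entries of $G$. It therefore lies in the $j$th Wiener chaos. For unit $u,v$ its second moment is $j!/d^j$. On this chaos, $\|\cdot\|_{L^q}\le(q-1)^{j/2}\|\cdot\|_{L^2}$ (Nelson, 1973). So (11) is at most $(4qj/d)^{j/2}$.

This expression decreases in $j$ up to $J_*=d/(4eq)$, which handles $J\le j\le J_*$. For $j>J_*$, apply part (a) at degree $\lceil J_*\rceil$ and with the larger exponent $4e^2C_1q$. This gives the bound $e^{-c'd/q}$ for an absolute $c'>0$. Since $e^{-t}\le(J/t)^{J/2}$ for all $t>0$, that is at most $(qJ/(c'd))^{J/2}$. Enlarging $C_1$ preserves (a) and completes the proof. ∎

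## Appendix B. Details on the toy model

Let $w$ be a unit vector at angle $\phi$ from $e_1$, and let $x$ be uniform on the sphere. Rotating $x$ in the plane of $w$ and $e_1$ shows that a fixed threshold separates $w\cdot x$ from $x_1$ with probability at most $\phi/\pi\le|w-e_1|/2$. Hence
$$\Pr\big(\chi(w\cdot x)\ne\chi(x_1)\big)\le(k+1)|w-e_1|/2. \tag{12}$$

### B.1 Proof of Proposition 1

Consider the neurons $x\mapsto\chi(w\cdot x)$. Their values on $2n$ points are determined by the position of $w$ relative to at most $2n(k+1)$ hyperplanes. They therefore realise at most $(Ckn/d)^d$ patterns.

By the bound of Blumer et al. (1989), the probability that some neuron fits all $n$ samples from $P$ but has error above $0.01$ is at most $2(Ckn/d)^d\,2^{-n/200}$. This is below $0.05$ once $n$ exceeds a large multiple of $d\log k$.

Take the network
$$F(Wx;\theta)=\sum_i\operatorname{softmax}(\theta)_i\,\chi(w_i\cdot x),$$
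with independent uniform unit vectors $w_i$ and $\theta_0=0$. By (12), at sufficiently large width some neuron fits the training set with probability at least $0.95$.

Take one full-batch step on the loss $-yF$. The gradient in $W$ vanishes almost surely. Each $\theta_i$ becomes a positive multiple of the training accuracy of neuron $i$, up to a common shift. For a large enough step, the neurons that fit receive total weight at least $0.99$. The weighted mean error of the neurons is then at most $0.02$. By Markov's inequality, $\operatorname{sign}F$ has error at most $0.04$.

The clone $Q$ is rotation invariant. After training on it, the probability of predicting $+1$ is therefore the same at every $x$. The classes of $P$ are balanced, so the expected error is $1/2$. ∎

### B.2 Proof of Proposition 2

Let $x\sim N(0,I_d)$ and $\hat x=\sqrt d\,x/|x|$. Put
$$L=\lceil\log_{10}(k+1)\rceil,\qquad\omega_l=10^l,\qquad g(t)=\frac1{L+1}\sum_{l=0}^L\sin(\omega_lt).$$
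With probability $1/2$, the label lies in $\{\pm1\}$ and has conditional mean $g(x_1)$. Otherwise it equals $2\chi(\hat x_1)$ under the task, and is uniform on $\{\pm2\}$ under the clone. As in Section 2, this is a clone of order $k$.

Write $\tilde y=y\mathbf 1\{|y|=1\}$. Every average below uses a fresh batch of size $CL^3d$. By Markov's inequality, with probability at least $0.95$, all $L+2$ averages lie within $10^{-3}/(L+1)$ of their conditional means. We work on this event.

Since $\mathbb E[x\sin(a\cdot x)]=ae^{-|a|^2/2}$, the mean of $\tilde yx$ is a positive multiple of $e_1$ of length at least $0.3/(L+1)$. Normalising its batch average gives a unit vector $w$ with $|w-e_1|\le10^{-2}$.

For $l=1,\dots,L$, let $\Pi$ be the projection onto $w^\perp$, and update
$$w\leftarrow\text{normalise}\Big(w+\frac{4(L+1)}{\omega_l}\,\operatorname{avg}\big[\tilde y\cos(\omega_l\,w\cdot x)\,\Pi x\big]\Big).$$
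This is a step of projected SGD on the correlation loss of the neuron $\sin(\omega_l\,w\cdot x)$. The mean increment is $\lambda\,\Pi e_1$, where
$$\lambda=\sum_{l'=0}^L\frac{\omega_{l'}}{\omega_l}\sum_\pm\exp\big(-|\omega_{l'}e_1\pm\omega_lw|^2/2\big).$$

Suppose that $|w-e_1|\le0.1/\omega_l$ before step $l$. The term with $l'=l$ and the minus sign lies in $[0.995,1]$. In every other term, the vector has length at least $0.9\max(\omega_l,\omega_{l'})\ge9$. Thus $|\lambda-1|\le0.005$. Before normalisation, the new distance to $e_1$ is at most
$$\tfrac12|w-e_1|^2+0.005\,|w-e_1|+0.004/\omega_l\le0.005/\omega_l .$$
Normalising at most doubles this, so the distance is at most $0.1/\omega_{l+1}$ after the step.

At the end, (12) shows that $\chi(w\cdot\hat x)\ne\chi(\hat x_1)$ with probability at most $0.005$. The mean of $\mathbf 1\{|y|=2\}\operatorname{sign}(y)\,\chi(w\cdot\hat x)$ is thus at least $0.49$ under the task, and zero under the clone. Comparing its batch average with $1/4$ gives the test. Every step commutes with rotations, and the total number of samples is $O(dL^4)$. ∎

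## Appendix C. Details on linear sample sizes

### C.1 Only the rank-one part of a moment is visible

For a real tensor $v$ of order $j$, let $\|v\|_{\rm inj}$ be the supremum of $|\langle v,a_1\otimes\dots\otimes a_j\rangle|$ over unit vectors $a_l$. For symmetric $v$, one may take all $a_l$ equal (Banach, 1938).

**Lemma 12.** *For real traceless symmetric tensors $u,v$ of order $j\ge1$,*
$$\|\langle u,Rv\rangle\|_{L^d}\le C_j\,\|u\|\big(\|v\|_{\rm inj}+d^{-1/2}\|v\|\big).$$

*Proof.* Write $G=(G_1+\dots+G_j)/\sqrt j$, with independent copies $G_l$. Let $X=\langle u,(G_1\otimes\dots\otimes G_j)v\rangle$. Conditionally on $G$, every Wick contraction takes a trace of $u$ and so vanishes. Hence $\mathbb E[X\mid G]=j^{-j/2}\langle u,G^{\otimes j}v\rangle$. By (11) and Jensen's inequality, it suffices to bound $\|X\|_{L^d}$.

Latała (2006, Theorem 1) proves that a decoupled standard Gaussian chaos of order $j$ with coefficient array $K$ has $L^q$ norm at most
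$$C_j\sum_{\mathcal P}q^{|\mathcal P|/2}\|K\|_{\mathcal P},\qquad q\ge2 .$$
The sum runs over partitions $\mathcal P$ of the $j$ indices. The norm $\|K\|_{\mathcal P}$ is the largest inner product of $K$ with a product of unit arrays, one for each block.

Here $K=d^{-j/2}u\otimes v$, each index is a matrix position, and $q=d$. A partition with fewer than $j$ blocks contributes at most $d^{-1/2}\|u\|\|v\|$. For the partition into singletons, let $A_1,\dots,A_j$ have unit Frobenius norm. Expanding over their rows gives
$$\langle u,(A_1\otimes\dots\otimes A_j)v\rangle\le\|u\|\,\|(A_1\otimes\dots\otimes A_j)v\|\le\|u\|\,\|v\|_{\rm inj}.\qquad∎$$

### C.2 Proof of Theorem 7

*Statement 1 implies statement 2.* Let $f=p_{P_d}-p_{Q_d}$, and fix a degree $j$ and a class $y_0$. For a unit vector $v$, let $Z_j(v\cdot x)$ be the zonal harmonic of unit norm. The coefficients of $Z_j$ are bounded in $d$, since $Z_j$ converges to a normalised Hermite polynomial.

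Let $\mu$ be the law of $v\cdot x$ under the signed measure $P_d-Q_d$ restricted to class $y_0$. Its total mass is at most $\Delta=\Delta(P_d,Q_d)$ in absolute value. By Cauchy–Schwarz and concentration on the sphere, for $t>0$,
$$|\mu((t,\infty))|,\ |\mu((-\infty,-t))|\le\min\big(\Delta,\ 2e^{A/2-t^2/4}\big).$$
Integration by parts and dominated convergence give $\int Z_j\,d\mu\to0$, uniformly in $v$.

The traceless part of $v^{\otimes j}$ has norm at most one and corresponds to a multiple of $Z_j(v\cdot x)$. So for $j\ge1$, the tensor representing $f_j(\cdot,y_0)$ has injective norm tending to zero. Also $\|f_0\|\to0$.

Fix $k$, and apply (2) with $q=d$ to $f_{\le k}$. The factor $e^{2An/d}$ is bounded, so Lemma 12 shows that the contribution of $f_{\le k}$ to (4) tends to zero. Applying (3) to $f_{>k}$ then gives
$$\limsup_{d\to\infty}\varepsilon_{n,n}\le e^{A/2}\big(1-e^{-C(2Aa+1)}\big)^{(k+1)/2}.$$
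Let $k\to\infty$.

*Statement 2 implies statement 1.* Identify each data set with its empirical measure. Halfspaces have VC dimension $d+1$. So $n$ independent samples lie within expected $\Delta$-distance $C\sqrt{d/n}$ of their law, with $C$ depending only on the number of classes (Vershynin, 2018, Theorem 8.3.23).

Let $S$, $\tilde S$ and $T$ now denote the coupled, rotated sets. Since $\Delta$ is rotation invariant,
$$\mathbb E\Delta(S,T)\le2C\sqrt{d/n},\qquad\mathbb E\Delta(\tilde S,T)\ge\Delta(P_d,Q_d)-2C\sqrt{d/n}.$$
Moreover, $\Delta(S,\tilde S)$ is at most the fraction of differing samples. The triangle inequality gives
$$\Delta(P_d,Q_d)\le\varepsilon_{n,n}+4C/\sqrt a .$$
Let $d\to\infty$ and then $a\to\infty$. ∎

### C.3 Proof of Proposition 8

Constants here depend on $L$ and $A$. Under $\pi$, an $n\times d$ input matrix has operator norm at most $C\sqrt n$, except with probability $e^{-(A+2)n}$ (Vershynin, 2018, Theorem 4.6.1). By Cauchy–Schwarz, the exceptional probability under $P$ or $Q$ is at most $e^{-n}$. Take a coupling as in Section 3. The norm bound then holds for both training sets and the test set, except with probability $3e^{-n}$.

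Work on this event, and give $(W,\theta)$ the Euclidean norm. The linear map $(W,\theta)\mapsto(Wx_i,\theta)_{i\le n}$ has norm at most $C\sqrt n$. A batch gradient is the adjoint of this map applied to the per-sample gradients in the batch, divided by the batch size. Consequently:

- every batch gradient, and the empirical test loss, is $C$-Lipschitz in $(W,\theta)$;
- replacing $H$ training samples changes a batch gradient by at most $C\sqrt{H/n}$.

Use the same initialisation and batches in both runs. After at most $L$ steps, their parameters, and hence their test losses, differ by at most $C\sqrt{H/n}$. The random rotation does not change either expected loss, because the learner is invariant. Take expectations, apply Jensen's inequality, and minimise over couplings. ∎
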